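# The Probability of Overtime on a Vehicle Tour with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

A tour that can exceed its duration limit may still be acceptable if it rarely does so. We study when the probability of this event can be approximated to small relative error in polynomial time, for a fixed tour with independent demands, detour-to-depot recourse, and a vehicle capacity encoded in binary. If deliveries cannot be split, we give a deterministic fully polynomial approximation scheme for all unimodal demand distributions. If they can be split, we give one for log-concave distributions. For split deliveries and unimodal distributions, approximation is NP-hard, but it becomes possible when the limit may be relaxed by an arbitrarily small factor. With two modes per distribution, approximation is NP-hard under both policies, even with such a relaxation.

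## 1 Introduction

A vehicle that follows a fixed tour must return to the depot whenever it runs out of stock, and these detours can make it finish late. Erera, Morales and Savelsbergh (2010) protect against this by requiring every tour to meet a duration limit for every demand realization. They check the requirement by solving an *adversarial problem*, which finds the realization with the longest duration. Their algorithm is polynomial when deliveries cannot be split and pseudopolynomial when they can.

The adversary shows whether overtime is possible. A planner who is deciding whether to add a vehicle also needs to know how likely it is. This probability is awkward to compute. As Erera et al. point out, the longest duration need not occur at an extreme point of the demand set: more demand can move a detour to a customer nearer the depot. Overtime is therefore not a monotone event. It is a union over as many as exponentially many sets of detour locations. Sampling is slow when the event is rare, and tracking the inventory takes time proportional to the capacity $Q$ or worse.

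In this paper, we ask whether the overtime probability has a fully polynomial time approximation scheme (FPTAS), so that the capacity enters the running time only through $\log Q$. For independent demands, Table 1 gives the answer. All of the algorithms are deterministic and have relative error guarantees. Exact evaluation is #P-hard already for uniform demands.

| Demand distributions | Non-splittable policy | Splittable policy |
|---|---|---|
| Log-concave | FPTAS (Theorem 3) | FPTAS (Theorem 1) |
| Unimodal | FPTAS (Theorem 3) | NP-hard to approximate (Theorem 4); FPTAS with a relaxed limit (Theorem 2) |
| Two modes | NP-hard to approximate, even with a relaxed limit (Theorem 5) | NP-hard to approximate, even with a relaxed limit (Theorem 5) |

Table 1: Complexity of the overtime probability of a fixed tour.

The middle row separates the two policies, unless P = NP. The property behind the polynomial algorithm of Erera et al. is that a non-split delivery erases most of the past. We show that this property also makes the probability tractable, while split deliveries can carry a subset sum problem along the tour. Theorems 1 and 3 rest on a stronger fact: one network of polynomial size approximates the probability of *every* set of detour locations to small relative error.

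Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 develops the approximation schemes, and Section 5 proves the hardness results. Section 6 concludes.

## 2 Related Literature

Three lines of research bear on our question:

1. Duration constraints in routing with stochastic demands;
2. Approximate counting of knapsack solutions;
3. Compression of distributions and value functions.

In the first, Mendoza et al. (2016) replace the hard limit of Erera et al. (2010) with a chance constraint or a penalty, evaluated from the distribution of the tour duration. Florio et al. (2021) impose probabilistic duration constraints under optimal restocking. They verify them with Chebyshev bounds, with simulation, or by deriving the distribution. We know of no relative error guarantee in this literature with a running time polynomial in the number of customers and $\log Q$.

The second line supplies the closest algorithms. Gopalan et al. (2010) and Štefankovič et al. (2012) give deterministic schemes for counting knapsack solutions. Li and Shi (2014) extend them to the probability that a sum of independent variables stays below one threshold, which for us is the probability of making no detour. Gopalan et al. also handle a fixed number of knapsack constraints, and Gunluk (2026) treats volumes under a fixed number of constraints. A set of detour locations, however, imposes an unbounded number of constraints, in both directions.

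Theorem 1.6 of Gopalan et al. approximates the probability of a knapsack constraint on a 0/1 sequence generated by a small Markov chain. Applied to the inventory process, it yields a scheme for our problem with running time polynomial in $Q$. Our Lemma 1 is a version of that result. Our contribution is to replace the inventory process by one of size polynomial in $\log Q$, and to show where this cannot be done.

In the third line, Halman et al. (2014) approximate stochastic dynamic programs whose value functions are monotone or convex. Ours are neither, but we use their device of storing a monotone function by its geometric breakpoints. Birgé (1987) approximates all monotone densities on one geometric partition chosen in advance, and Lemma 2 is in that spirit. Zhao and Xiao (2026) avoid polynomial dependence on $Q$ in stochastic routing by compressing cumulative demand modulo $Q$. Their estimates have additive error and concern expected cost.

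## 3 The Overtime Problem

Fix a tour $\mathcal T=\{1,\dots,n\}$ from depot $0$, with nonnegative integer travel times $l(i,j)$ that satisfy the triangle inequality. Let $L(\mathcal T)$ be its length without detours and $D$ the integer duration limit. We call $B=D-L(\mathcal T)$ the *slack* and assume $B\ge0$. A detour at customer $i$ takes time $w_i=l(i,0)+l(0,i)$.

The demands $d_i$ are independent integers. The mass function $p_i$ of $d_i$ is positive exactly on the integer interval $[\underline d_i,\bar d_i]\subseteq[0,Q-1]$. All intervals below are intervals of integers unless stated otherwise.

Let the *depletion* $X_i\in[0,Q]$ be $Q$ minus the inventory on leaving customer $i$, with $X_0=0$. The two policies of Erera et al. can be written as follows.

**Definition 1 (Detour-to-depot policies)** If $X_{i-1}+d_i\le Q$, then $X_i=X_{i-1}+d_i$. Otherwise a detour occurs at $i$, and $X_i=X_{i-1}+d_i-Q$ under the splittable policy $\mathcal P^S$, while $X_i=d_i$ under the non-splittable policy $\mathcal P^{NS}$.

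Let $F(d)$ be the set of customers at which detours occur, and write $w(F)=\sum_{i\in F}w_i$. The *overtime probability* is
$$\theta(B)=\Pr[\,w(F(d))>B\,].$$
The hard constraint of Erera et al. is the condition $\theta(B)=0$.

**Example:** Let $Q=10$, $w=(2,2,10)$ and $B=5$. Let $d_1$ be uniform on $[2,9]$, $d_2=5$ and $d_3=3$. Under either policy, there is no detour if $d_1=2$, one at customer 3 if $3\le d_1\le5$, and one at customer 2 if $d_1\ge6$. Thus $\theta(B)=3/8$, although both extreme realizations finish on time.

A nonnegative function $f$ on the integers is *unimodal* if it is nondecreasing up to some point, called a mode, and nonincreasing from there on. It is *log-concave* if its support is an interval, possibly empty, and $f(x)^2\ge f(x-1)f(x+1)$ for all $x$. Log-concave mass functions are unimodal. They include the uniform distributions used in the experiments of Erera et al.

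Reflection, translation and restriction to an interval preserve log-concavity. So does the convolution of two finitely supported log-concave functions (Keilson and Gerber, 1971; Hoggar, 1974).

A *histogram* is a function given as a list of disjoint intervals, called *bars*, each with a positive rational height. It is zero elsewhere.

Numbers are encoded in binary. Each distribution is specified by $\underline d_i$, $\bar d_i$, a mode $\mu_i$, and a polynomial time routine that returns $\Pr[d_i\le x]$ as a rational number. Tables and histograms are special cases. If $\gamma$ is the smallest positive value of any $p_i$, then $\log(1/\gamma)$ is polynomial in the input size.

We write $a\approx_\eta b$ if $e^{-\eta}b\le a\le e^{\eta}b$. An FPTAS returns $\hat\theta\approx_\varepsilon\theta(B)$ in time polynomial in the input size and $1/\varepsilon$, where $0<\varepsilon\le1$. In Section 4, the word "polynomial" always allows dependence on the reciprocal of the accuracy.

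## 4 Approximating the Overtime Probability

To *round* a nonnegative function with accuracy $\eta$ is to raise each positive value to the next integer power of $1+\eta$. Zeros are left unchanged. The following standard fact is used throughout.

**Observation 1** *Let $f$ be a monotone nonnegative function on an interval. Suppose that $f$ can be evaluated in polynomial time and that its positive values have polynomially bounded logarithms. Then its rounding is a monotone histogram with polynomially many bars, and binary search finds it in polynomial time.*

### 4.1 Recourse networks

**Definition 2** A *recourse network* is an acyclic digraph with source $s$ and sink $t$, in which parallel arcs are allowed. Each arc has a nonnegative rational weight and may be labeled with a customer. Labels increase strictly along each path. The weight of a path is the product of its arc weights, and $\nu(F)$ is the total weight of the $s$–$t$ paths whose label set is $F$. The network is *$\varepsilon$-accurate* if
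$$\nu(F)\approx_\varepsilon\Pr[F(d)=F]\qquad\text{for every }F\subseteq\mathcal T .$$

**Lemma 1** *Given an $\varepsilon$-accurate recourse network, a number $\hat\theta\approx_{2\varepsilon}\theta(B)$ can be computed in time polynomial in the encoding length of the network, $w$ and $B$, and in $1/\varepsilon$.*

*Proof.* For a node $v$ and $b\in[-1,B]$, let $G_v(b)$ be the total weight of the $v$–$t$ paths whose labels have total detour time greater than $b$. Then $G_t(b)=\mathbf 1[b<0]$, and for $v\ne t$,
$$G_v(b)=\sum_{a=(v,v')}\operatorname{weight}(a)\,G_{v'}(\max\{b-w_a,-1\}),$$
where $w_a$ is the detour time of the label of $a$, or zero if it has none.

These functions are nonincreasing, and their positive values have polynomially bounded logarithms. Evaluate the recursion in reverse topological order, rounding at each node with accuracy $\varepsilon$ divided by the number of nodes. By Observation 1, this takes polynomial time. The result approximates $G_s(B)=\sum_{w(F)>B}\nu(F)$ within a factor $e^\varepsilon$. $\square$

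We build small networks by merging depletion levels. The next lemma gives one partition of the levels that serves a whole family of functions.

**Lemma 2** *Let $E\subseteq[0,Q]$ contain $0$ and $Q$, let $\Lambda\ge1$, and let $0<\eta\le1$. We can partition $[0,Q]$ into $O(|E|\Lambda\eta^{-1}\log(2Q))$ intervals, called cells, in polynomial time per cell, such that $\{0\}$ is a cell and the following holds.*

*Suppose that $h$ is log-concave on $[0,Q]$, that both endpoints of its support lie in $E$, and that its positive values are within a factor $e^\Lambda$ of one another. Then $h(x)\approx_\eta h(x')$ whenever $x$ and $x'$ lie in the same cell. The same conclusion holds for every nonnegative combination of such functions.*

*Proof.* Make each point of $E$ a cell. Group every other point by its nearest point of $E$ (breaking ties to the left), the side on which it lies, and the integer $j$ for which its distance to $E$ is in $[2^j,2^{j+1})$. Put $K=\lceil\Lambda/\eta\rceil$. Cut each group into at most $K$ intervals of at most $\lceil2^j/K\rceil$ points. Each of these cells has diameter less than $2^j\eta/\Lambda$.

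Let $[\alpha,\beta]$ be the support of $h$. A cell that avoids $E$ is either disjoint from the support or strictly inside it. In the second case, let $x<x'$ be points of the cell and put $g=\ln h$. Concavity gives
$$-\frac{\Lambda}{2^j}\le\frac{g(\beta)-g(x')}{\beta-x'}\le\frac{g(x')-g(x)}{x'-x}\le\frac{g(x)-g(\alpha)}{x-\alpha}\le\frac{\Lambda}{2^j}.$$
Hence $|g(x')-g(x)|\le\eta$. The inequalities expressed by $\approx_\eta$ are preserved by nonnegative combinations. $\square$

### 4.2 Policy $\mathcal P^S$ with log-concave demands

For $F\subseteq\mathcal T$, let $h_i^F(x)$ be the probability, starting from $X_i=x$, that the detours after customer $i$ occur exactly at $F\cap[i+1,n]$. Then $h_n^F=1$ on $[0,Q]$. With $\sigma=\mathbf 1[i\in F]$,
$$h_{i-1}^F(x)=\sum_{y=\sigma}^{Q}p_i(y+\sigma Q-x)\,h_i^F(y),\qquad 0\le x\le Q. \tag{1}$$

There are exponentially many of these functions, but their supports have few possible endpoints. Let $E_i$ consist of the points of $[0,Q]$ that are congruent modulo $Q$ to one of
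$$-\sum_{\ell=i+1}^{j}\bar d_\ell,\qquad 1-\sum_{\ell=i+1}^{j}\bar d_\ell,\qquad -\sum_{\ell=i+1}^{j}\underline d_\ell\qquad(i\le j\le n). \tag{2}$$
Thus $|E_i|=O(n)$ and $0,Q\in E_i$.

**Proposition 1** *If all $p_i$ are log-concave, then every $h_i^F$ is log-concave. Unless it is identically zero, the endpoints of its support lie in $E_i$ and its positive values lie between $\gamma^n$ and $1$.*

*Proof.* Log-concavity follows by backward induction, since (1) consists of a restriction, a convolution and another restriction.

We show by the same induction that the left endpoint has one of the first two forms in (2), and the right endpoint has the third. This holds for $i=n$. If $h_i^F$ has support $[\alpha,\beta]$ and $h_{i-1}^F$ is not identically zero, then the support of $h_{i-1}^F$ is
$$[\,\max\{\alpha,\sigma\}+\sigma Q-\bar d_i,\ \ \beta+\sigma Q-\underline d_i\,]\cap[0,Q].$$
Modulo $Q$, each endpoint either extends one of the sums in (2) by the term for customer $i$, or starts a new sum. This proves the claim.

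Finally, any event of positive probability contains a demand realization, and so has probability at least $\gamma^n$. $\square$

**Theorem 1** *Under $\mathcal P^S$ with independent log-concave demands, an $\varepsilon$-accurate recourse network can be built in polynomial time. Consequently, the overtime probability has an FPTAS.*

*Proof.* For each $i\in[0,n]$, apply Lemma 2 to $E_i$ with $\eta=\varepsilon/n$ and $\Lambda=\lceil n\log_2(2/\gamma)\rceil$. Create a node $(i,I)$ for each resulting cell $I$, and let $x_I$ be the smallest point of $I$. The source is $(0,\{0\})$.

For each $\sigma\in\{0,1\}$, join $(i-1,I)$ to $(i,I')$ by an arc of weight
$$\sum_{y\in I',\ y\ge\sigma}p_i(y+\sigma Q-x_I),$$
labeled $i$ if $\sigma=1$. This weight is a difference of two values of the distribution function. Join each $(n,I)$ to $t$ by an unlabeled arc of weight one.

Let $\nu_i^F(I)$ be the total weight of the paths from $(i,I)$ to $t$ with label set $F\cap[i+1,n]$. By Proposition 1 and Lemma 2, replacing $h_i^F(y)$ in (1) by its value at the smallest point of the cell of $y$ changes the sum by a factor of at most $e^\eta$. Backward induction therefore gives
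$$\nu_i^F(I)\approx_{(n-i)\eta}h_i^F(x_I).$$
At the source, this says that the network is $\varepsilon$-accurate. It has $O(n^4\varepsilon^{-1}\log(2/\gamma)\log(2Q))$ nodes, and Lemma 1 completes the proof. $\square$

### 4.3 Policy $\mathcal P^S$ with unimodal demands

Convolution does not preserve unimodality, so we need another invariant. Define
$$\omega_k(z)=\binom{z+k}{k}\ \text{ for }z\ge0,\qquad \omega_k(z)=0\ \text{ for }z<0.$$
Then $\sum_{z'\le z}\omega_k(z')=\omega_{k+1}(z)$, and $1\le\omega_k(z)\le(z+1)^k$ for $z\ge0$.

We say that $f$ has *order $k$ on $I=[a,b]$* if
$$f(y)=\lambda(y)\,\omega_k(y-a)+\rho(y)\,\omega_k(b-y)\qquad(y\in I), \tag{3}$$
where the *coefficients* $\lambda$ and $\rho$ are nonnegative, $\lambda$ is nonincreasing, and $\rho$ is nondecreasing.

**Lemma 3** *Let $f\ge0$ be finitely supported and satisfy (3). Let $p$ be finitely supported and unimodal with mode $0$. Then $p*f$ has order $k+1$ on $I$, with coefficients*
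$$\lambda'(y)=\frac{\sum_{y'<a}p(y-y')f(y')+\sum_{y'\in I}p(y-y')\lambda(y')\omega_k(y'-a)}{\omega_{k+1}(y-a)},$$
$$\rho'(y)=\frac{\sum_{y'>b}p(y-y')f(y')+\sum_{y'\in I}p(y-y')\rho(y')\omega_k(b-y')}{\omega_{k+1}(b-y)}.$$

*Proof.* The two numerators add up to $(p*f)(y)$. By symmetry, it suffices to show that $\lambda'$ is nonincreasing on $I$.

The first sum in its numerator is nonincreasing in $y$, because $y-y'>0$ in every term. Dividing by a nondecreasing positive function preserves this.

For the second sum, note that $p$ is a nonnegative combination of indicators of intervals $[-u,v]$ with $u,v\ge0$. Likewise, $\lambda$ is a nonnegative combination of indicators of intervals $[a,a+c]\subseteq I$. For one such pair of indicators, and with $z=y-a$, the sum equals
$$\Big[\min\{\omega_{k+1}(z+u),\,\omega_{k+1}(c)\}-\omega_{k+1}(z-v-1)\Big]^+ . \tag{4}$$
The ratios
$$\frac{\omega_{k+1}(z+u)}{\omega_{k+1}(z)}=\prod_{j=1}^{k+1}\Big(1+\frac{u}{z+j}\Big)\qquad\text{and}\qquad\frac{\omega_{k+1}(c)}{\omega_{k+1}(z)}$$
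are nonincreasing in $z\ge0$. The ratio $\omega_{k+1}(z-v-1)/\omega_{k+1}(z)$ is zero for $z\le v$ and equals $\prod_{j=1}^{k+1}\big(1-\frac{v+1}{z+j}\big)$ afterwards, so it is nondecreasing. Hence (4) divided by $\omega_{k+1}(z)$ is nonincreasing. $\square$

We apply the lemma to the total deviation from the modes,
$$Y_i=\sum_{j\le i}(d_j-\mu_j)\in[-nQ,nQ].$$
Under $\mathcal P^S$, the number of detours at customers $1,\dots,i$ is $N_i(Y_i)$, where
$$N_i(y)=\max\Big\{0,\ \Big\lceil\frac{y+\mu_1+\dots+\mu_i}{Q}\Big\rceil-1\Big\}.$$

Let $W=\sum_iw_i$. Let $f_{i,\tau}(y)$ be the probability that $Y_i=y$ and that the detours at customers $1,\dots,i$ take total time $\tau$. It is zero unless $\tau\in[0,W]$.

**Proposition 2** *Under $\mathcal P^S$ with independent unimodal demands, histograms $\hat f_\tau$ with $\hat f_\tau(y)\approx_\varepsilon f_{n,\tau}(y)$ for all $y$ and all $\tau\in[0,W]$ can be computed in time polynomial in the input size, $1/\varepsilon$ and $W$.*

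*Proof.* Partition $[-nQ,nQ]$ into $O(n^2)$ intervals, called zones, so that $\{0\}$ is a zone and every $N_i$ is constant on every zone. For $y$ in zone $I$,
$$f_{i,\tau}(y)=\sum_{I'}\sum_{y'\in I'}p_i(\mu_i+y-y')\,f_{i-1,\ \tau-w_i(N_i(I)-N_{i-1}(I'))}(y'). \tag{5}$$
For fixed $\tau$ and $I$, the right side is a convolution of $p_i(\mu_i+\cdot)$ with a single function. That function is assembled zone by zone from the functions of stage $i-1$.

Put $\eta=\varepsilon/(2n+1)$. Round each $p_i$ to a unimodal histogram $\hat p_i$ with mode $\mu_i$, by applying Observation 1 on both sides of the mode. We maintain functions $\hat f_{i,\tau}\approx_{2i\eta}f_{i,\tau}$ that have order $i$ on every zone and whose coefficients are histograms. Initially $\hat f_{0,0}=\mathbf 1_{\{0\}}$, and the other functions are zero.

To carry out stage $i$, substitute $\hat p_i$ and the functions $\hat f_{i-1,\cdot}$ in (5). The assembled function has order $i-1$ on every zone. Lemma 3 thus gives monotone coefficients $\lambda'$ and $\rho'$ of order $i$ on $I$. Round these coefficients to define $\hat f_{i,\tau}$ on $I$. The rounding of $p_i$ and that of the coefficients each contribute a factor of at most $e^\eta$, so the invariant is preserved.

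It remains to check the hypotheses of Observation 1. Each numerator in Lemma 3 is a sum over pairs consisting of a bar of $\hat p_i$ and a bar of a coefficient from stage $i-1$. Each pair contributes a multiple of a sum of $\omega_{i-1}$ over an interval, which is a difference of two values of $\omega_i$. So $\lambda'$ and $\rho'$ can be evaluated exactly in polynomial time.

The coefficients never exceed $e$, because $\hat f_{i,\tau}\le e^\varepsilon$ and the binomial factors are at least one on the zone. Their smallest positive value drops by a factor of at most $(2nQ+1)^n/\gamma$ per stage. Their logarithms, and hence their numbers of bars, are therefore bounded by one polynomial for all stages.

Finally, round the monotone factors $\omega_n(y-a)$ and $\omega_n(b-y)$ on each zone. This turns $\hat f_{n,\tau}$ into a histogram with total error $(2n+1)\eta=\varepsilon$. $\square$

The proposition uses only that the $w_i$ are nonnegative integers, so we are free to rescale them.

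**Theorem 2** *Under $\mathcal P^S$ with independent unimodal demands, for any $\delta>0$, a number $\hat\theta$ with*
$$e^{-\varepsilon}\,\theta((1+\delta)B)\le\hat\theta\le e^{\varepsilon}\,\theta(B)$$
*can be computed in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. If the detour times are polynomially bounded, there is an FPTAS with no relaxation of the limit.*

*Proof.* For the second statement, sum the histograms of Proposition 2 over all $y$ and all $\tau>B$.

For the first, suppose that $B>0$. Put $R=\lceil n/\delta\rceil$ and $w_i'=\min\{\lfloor Rw_i/B\rfloor,R+1\}$. If $w'(F)>R$, then $w(F)>B$. Conversely, suppose that $w(F)>(1+\delta)B$. Then either $w_i'=R+1$ for some $i\in F$, or $w'(F)>R(1+\delta)-n\ge R$. In both cases $w'(F)>R$. It is therefore enough to approximate $\Pr[w'(F(d))>R]$, to which the second statement applies.

If $B=0$, use $w_i'=\min\{w_i,1\}$ and $R=0$. $\square$

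### 4.4 Policy $\mathcal P^{NS}$ with unimodal demands

Under $\mathcal P^{NS}$, the depletion after a detour at $j$ is $d_j$. Erera et al. use this to show that the possible location of a detour depends only on the two preceding detours (Lemma 4 and Proposition 4 of their 2009 preprint). Proposition 3 below is a counting counterpart of that observation.

Put $d_0=0$. For $0\le j<k\le n+1$, let $Z_{jk}=d_{j+1}+\dots+d_{k-1}$. We have $F(d)=F$ if and only if every two consecutive elements $j<k$ of $F\cup\{0,n+1\}$ satisfy
$$d_j+Z_{jk}\le Q,\qquad\text{and, if }k\le n,\qquad d_j+Z_{jk}+d_k>Q. \tag{6}$$
For a fixed $F$, the variables $d_j$ and $Z_{jk}$ that appear in these conditions are independent.

Fix $\eta=\varepsilon/(3n+1)$, and round each $p_k$ to a histogram $\hat p_k$. Next, apply Proposition 2 to customers $j+1,\dots,k-1$ with all detour times zero, and translate by the sum of their modes. This gives, in polynomial time, a histogram $\hat q_{jk}$ that approximates the mass function of $Z_{jk}$ pointwise within a factor $e^\eta$. For $k=j+1$, take $\hat q_{jk}=\mathbf 1_{\{0\}}$.

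For $x,y\in[0,Q]$ and $j<k\le n$, define
$$K_{jk}(x,y)=\hat p_k(y)\sum_z\hat q_{jk}(z)\,\mathbf 1[x+z\le Q<x+z+y],$$
and for $0\le j\le n$ define
$$K_j(x)=\sum_z\hat q_{j,n+1}(z)\,\mathbf 1[x+z\le Q].$$
If $j$ is the last element of $F\cup\{0\}$, put $g_j^F=K_j$. If instead $j$ is followed by $k$, put
$$g_j^F(x)=\sum_{y=0}^QK_{jk}(x,y)\,g_k^F(y). \tag{7}$$
At most $2n+1$ histograms enter $g_0^F$, so (6) gives
$$g_0^F(0)\approx_{(2n+1)\eta}\Pr[F(d)=F]. \tag{8}$$

Let $A$ be the set of endpoints of the bars of all $\hat p_k$ and $\hat q_{jk}$. The set
$$E=\Big(\{0,Q\}\cup\{\,Q-a,\ \ Q+1-a-a',\ \ 1+a-a'\ :\ a,a'\in A\}\Big)\cap[0,Q]$$
has polynomial size.

**Proposition 3** *Every $g_j^F$ is a nonnegative combination of log-concave functions on $[0,Q]$ whose supports have their endpoints in $E$ and whose positive values lie between $1$ and $(Q+1)^{2n+1}$.*

*Proof.* Expand each histogram in $g_j^F$ as a combination of the indicators of its bars. A term of the expansion selects one bar from each histogram. Let $e_j$ be such a term with the heights omitted, and suppose that it is not identically zero. The value $e_j(x)$ counts tuples of at most $2n+1$ integers from $[0,Q]$, which gives the stated range.

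We prove by backward induction that $e_j$ is log-concave and that its support has right endpoint $Q-a$, where $[a,b]$ is the bar selected for the sum of demands that follows $j$. We identify the left endpoint along the way.

If $j$ is last, then $e_j(x)=\sum_{z=a}^b\mathbf 1[0\le x+z\le Q]$. This is log-concave, with support $[0,Q-a]$.

Otherwise, let $k$ follow $j$, and let $[a',b']$ be the selected bar of $\hat p_k$. Let $u$ be the restriction of $e_k$ to $[a',b']$. Then
$$e_j(x)=\sum_{z=a}^bH(x+z),\qquad H(v)=\mathbf 1[0\le v\le Q]\sum_{r=1}^{Q}u(Q-v+r).$$
Both $H$ and $e_j$ are obtained by reflections, restrictions and convolutions with indicators of intervals. They are therefore log-concave.

By induction, the support of $e_k$ has right endpoint $Q-a''$ for some $a''\in A$. So the support of $u$ has right endpoint $\beta=\min\{b',Q-a''\}$. The support of $H$ is then $[Q+1-\beta,Q]$, and the support of $e_j$ is
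$$[\,\max\{0,\ Q+1-\beta-b\},\ \ Q-a\,].$$
The right endpoint is as claimed. The left endpoint is $0$, $Q+1-b'-b$ or $1+a''-b$. Both lie in $E$. $\square$

The expansion may have exponentially many terms, but it is used only in the analysis. What matters is that each endpoint involves at most two bars, however long the tour is.

**Theorem 3** *Under $\mathcal P^{NS}$ with independent unimodal demands, an $\varepsilon$-accurate recourse network can be built in polynomial time. Consequently, the overtime probability has an FPTAS.*

*Proof.* Apply Lemma 2 to $E$ with accuracy $\eta$ and $\Lambda=\lceil(2n+1)\log_2(Q+1)\rceil$. By Proposition 3, each $g_j^F$ varies by a factor of at most $e^\eta$ on each cell.

Create a node $(j,I)$ for every $j\in[0,n]$ and every cell $I$, with source $(0,\{0\})$. Let $x_I$ be the smallest point of $I$. For $j<k\le n$, join $(j,I)$ to $(k,I')$ by an arc with label $k$ and weight $\sum_{y\in I'}K_{jk}(x_I,y)$. Join $(j,I)$ to $t$ by an unlabeled arc of weight $K_j(x_I)$.

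These weights can be computed in polynomial time. For each pair of bars, we need only count the integer points $(z,y)$ of a rectangle that satisfy $z+y>Q-x_I$. This count is a sum of arithmetic progressions. The weights $K_j(x_I)$ require only lengths of intervals.

By backward induction in (7), for $j\in F\cup\{0\}$ the paths from $(j,I)$ to $t$ with label set $F\cap[j+1,n]$ have total weight within a factor $e^{(n-j)\eta}$ of $g_j^F(x_I)$. Together with (8), this shows that the network is $(3n+1)\eta$-accurate. Lemma 1 completes the proof. $\square$

The objective function of Erera et al. can be approximated in the same way.

**Corollary 1** *For independent unimodal demands, the expected detour time of a fixed tour has an FPTAS under both policies.*

*Proof.* The expectation is $\sum_iw_i\Pr[i\in F(d)]$. The probability $\Pr[i\in F(d)]$ equals $\theta(0)$ when the detour time is one at customer $i$ and zero elsewhere. Theorems 2 and 3 apply, since their algorithms accept arbitrary nonnegative integer detour times. $\square$

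## 5 Limits of Approximation

In the following reductions, all customers lie on a half-line that starts at the depot. Customers may share a location with each other or with the depot. All distributions are explicit histograms with interval support.

We first record that approximation is needed even for uniform demands. Dyer and Frieze (1988) prove that it is #P-hard to compute the volume $V$ of the real polytope $\{z\in[0,1]^m:\sum_ja_jz_j\le b\}$ for positive integers $a_j$ and $b$.

**Proposition 4** *Under either policy, computing $\theta(B)$ exactly is #P-hard for uniform demands.*

*Proof.* We may assume that $b\le\sum_ja_j$. By the inclusion–exclusion formula for this volume, $V$ is an integer multiple of $1/\Delta$, where $\Delta=m!\prod_ja_j$.

Put $R=2m\Delta$ and $U_j=\lfloor Ra_jz_j\rfloor$, with $z$ uniform in the cube. The $U_j$ are independent and uniform on $[0,Ra_j-1]$. Since $\sum_ja_jz_j$ has density at most one,
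$$V\le\Pr\Big[\sum_jU_j\le Rb\Big]\le V+\frac mR=V+\frac1{2\Delta}.$$
This probability therefore determines $V$.

Take $Q=R(1+\sum_ja_j)$ and demands $Q-Rb,U_1,\dots,U_m$. Place all customers at distance one from the depot, and let $B=0$. Overtime occurs exactly when total demand exceeds $Q$, so the probability above is $1-\theta(0)$. $\square$

The next two results reduce from Subset Sum. Given integers $c_1,\dots,c_m\ge2$ with sum $c$, and a target $C\in[1,c]$, it is NP-hard to decide whether some $J\subseteq[1,m]$ has $c(J)=\sum_{j\in J}c_j=C$.

**Theorem 4** *Fix a positive integer $\kappa$. Under $\mathcal P^S$, it is NP-hard to approximate $\theta(B)$ within a factor $2^{n^\kappa}$, even when every demand distribution is a unimodal histogram with at most two bars.*

*Proof.* Put
$$k_j=2^{j-1}(c+1),\qquad \tau_j=k_1+\dots+k_j,\qquad M=2\tau_m+c,\qquad Q=2M+2.$$
With $\tau_0=0$, we have $\tau_j=2\tau_{j-1}+c+1$. Let $0<\xi\le1/2$ be a number chosen below.

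*Random customers.* For each $j$ there are two customers at the depot, called early and late. Each has demand zero with probability $1-\xi$. Otherwise, the early demand is uniform on $[1,k_j]$ and the late demand is uniform on $[1,k_j+c_j]$. These distributions are unimodal. At any point of the tour, let $y\in[0,M]$ be the total demand of the random customers served so far.

*Tests.* For $\tau\in[1,M]$, a *test $(\tau,r)$* consists of two customers with deterministic demands. The first is at the depot. Its demand, in $[0,Q-1]$, is chosen so that the total deterministic demand through it is congruent to $Q-\tau-M$ modulo $Q$. It is omitted if this demand is zero. The second customer has demand $M+1$ and is at distance $r$.

Under $\mathcal P^S$, depletion is congruent to total demand modulo $Q$. On arrival at the second customer, it therefore equals $Q-\tau-M+y\in[1,Q-1]$. So a detour occurs there exactly when $y\ge\tau$. In that case we say that the test *fires* and earns $r$.

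*The tour.* Let $H=c+1$. For $j=1,\dots,m$, the tour visits in order
$$\text{early customer }j,\quad\text{test }(\tau_j,c_j),\quad\text{late customer }j,\quad\text{test }(\tau_j,H).$$
It ends with the test $(\tau_m+C,H)$, so $n\le6m+2$. Choose $D$ so that
$$B=2\big((m+1)H+c-C\big)-1.$$
Detour time is twice the total earned, and $H>c$. Overtime therefore occurs exactly when all $m+1$ tests that earn $H$ fire, and the other tests earn at least $c-C$.

Suppose that $c(J)=C$. Give maximum demand to late customer $j$ for $j\in J$ and to early customer $j$ for $j\notin J$, and give zero demand to the other random customers. All tests that earn $H$ fire, and so do the tests $(\tau_j,c_j)$ for $j\notin J$. Hence
$$\theta(B)\ge\big(\xi/(2M)\big)^m .$$

Conversely, suppose that overtime occurs with at most $m$ positive random demands. The pairs before pair $j$ contribute at most $2\tau_{j-1}+c<\tau_j$ to $y$. Since the test $(\tau_j,H)$ fires, pair $j$ contains a positive demand. Each pair thus contains exactly one.

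Let $J$ be the set of pairs in which the late demand is positive. For $j\in J$, the test $(\tau_j,c_j)$ does not fire. So $c-c(J)\ge c-C$, that is, $c(J)\le C$. The last test fires, and at that point $y\le\tau_m+c(J)$, so $c(J)\ge C$. Hence $c(J)=C$.

If the Subset Sum instance has no solution, overtime therefore needs at least $m+1$ positive random demands, and
$$\theta(B)\le\binom{2m}{m+1}\xi^{m+1}\le4^m\xi^{m+1}.$$

The two bounds differ by the factor $1/((8M)^m\xi)$. Choose $1/\xi=2\,(8M)^m\,4^{n^\kappa}$, which has polynomial encoding length. The gap then exceeds the square of $2^{n^\kappa}$. $\square$

The relaxation in Theorem 2 thus cannot be dropped unless P = NP. With a second mode, even the relaxation does not help.

**Theorem 5** *Fix a positive integer $\kappa$. Under either policy, it is NP-hard to approximate $\theta(B)$ within a factor $2^{n^\kappa}$ when every demand distribution is a histogram with at most three bars and at most two modes. This holds for instances in which $B=1$ and the total detour time is always $0$ or $2$, so that $\theta((1+\delta)B)=\theta(B)$ for $0\le\delta<1$.*

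*Proof.* Let $Q=c+1$. The first customer has demand $Q-C$. It is followed by $m$ random customers, of which the $j$-th has demand $0$ or $c_j$, each with probability $(1-\xi)/2$, and otherwise has a demand uniform on $[1,c_j-1]$. All of these customers are at the depot. The last customer has demand one and is at distance one. Let $B=1$.

Overtime occurs exactly when the vehicle reaches the last customer with depletion $Q$. Let $y$ be the total random demand. If $y\le C$, that depletion is $Q-C+y$. If $y>C$, a detour has occurred at a random customer, and under either policy the depletion is at most $y<Q$. Thus $\theta(B)=\Pr[y=C]$.

For $\xi\le1/2$, this probability is at least $4^{-m}$ if the Subset Sum instance has a solution, and at most $m\xi$ otherwise. Take $1/\xi=2m\,4^{m+n^\kappa}$. $\square$

## 6 Conclusion

The tractability of the overtime probability depends on both the recourse policy and the shape of the demand distributions. For independent demands, unimodality suffices for an FPTAS when deliveries are not split. When they are split, log-concavity suffices, and unimodality does not unless P = NP.

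The results concern worst-case complexity, and several qualifications apply. The polynomials have high degree, and we have not tested the algorithms. The running times depend on $\log(1/\gamma)$, so extremely light tails count toward the input size. The inapproximability results use a large capacity and very small probabilities, and they do not affect additive estimates obtained by sampling.

We have also treated only the evaluation of a given tour under the two basic policies. It remains to be seen whether similar networks exist for policies that restock preventively, and whether they can be used while the tours themselves are being chosen.
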